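\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{On Residualizing Many Controls:\\ Minimax Rates for Covariate-Adjusted Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
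Covariate-adjusted binned scatter plots restrict how the controls affect the outcome, because the unrestricted partial mean appears to suffer from a curse of dimensionality. We determine how well this curve can be estimated when the residualized regressor is independent of the controls. The residual density is unknown, the outcome has $s\geq2$ derivatives in the regressor, and its dependence on the $d$ controls is arbitrary. For every polynomial growth rate of $d$ below $n$, the minimax rate is $n^{-s/(2s+1)}+(d/(n\log n))^{s/2}$. About $n^{(2s-1)/(2s+1)}$ controls therefore cost nothing in rate. The rate is attained by an explicit estimator that uses the residuals as weights and fits no model for the controls' effect on the outcome. We also provide uniform confidence bands.
\end{abstract}

\section*{Introduction}

A regression with controls can be defended in two ways. The researcher may believe that the controls enter the outcome equation linearly. Alternatively, she may believe that the part of the regressor left after removing the controls is as good as randomly assigned. The second defense is attractive because it requires no model of how the controls affect the outcome. Researchers also want to see the shape of the relationship, and for this they commonly draw a binned scatter plot, or binscatter.

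Cattaneo, Crump, Farrell and Feng (2024, CCFF hereafter) showed that plotting the residualized outcome against the residualized regressor distorts both the shape and the support of the curve. They developed a semi-linear replacement, which rests on the first defense. They also considered the target that needs no outcome model, the fully nonparametric partial mean
\[
\Upsilon_0(t)=\E\big[\mu_0(t,\bw_i)\big],\qquad \mu_0(x,\bw)=\E[y_i\mid x_i=x,\bw_i=\bw],
\]
but set it aside because it seems to require smoothing in many dimensions. Their running example has 113 controls. This leaves open whether the second defense can support a plot, and with how many controls.

We answer both questions. Suppose that $x_i=\bw_i'\bbeta_0+v_i$, where $v_i$ is independent of the $d$ controls and has an unknown Lipschitz density. Suppose also that $\mu_0$ has smoothness $s\geq2$ in $x$, with no restriction other than boundedness in $\bw$. Both binscatters are inconsistent in this model. We show that the minimax rate for $\Upsilon_0(t)$ is
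\begin{equation}\label{eq:rate}
\rho_n=n^{-\frac{s}{2s+1}}+\Big(\frac{d}{n\log n}\Big)^{s/2}.
\end{equation}
The upper and lower bounds match up to constants whenever $d\asymp n^{\vartheta}$ with $0\le\vartheta<1$. If $\bw_i'\bbeta_0$ has a bounded density, they match for every $d$ up to order $n/\log^2n$.

The first term in \eqref{eq:rate} is the rate in a randomized experiment without controls. The second is the entire price of covariate adjustment, and it is governed by smoothness in the \emph{regressor}. With two derivatives, $n^{3/5}$ controls are free, and the exponent tends to one as $s$ grows. This holds although $\mu_0$ cannot be estimated uniformly consistently and each residual is known only to precision $\sqrt{d/n}$. The second term is unavoidable even when the effect of $x$ is the same for all units. In particular, no polynomial rate is attainable when $d$ is proportional to $n$, whereas a constant linear effect remains estimable at rate $n^{-1/2}$.

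The reason is that $x_i$ and the index $\bw_i'\bbeta_0$ differ by an independent shift. If the outcome is smooth in $x$, only the low frequencies of the residual density need to be balanced. The weights can then be taken to be analytic in $\bbeta_0$, and their estimation bias can be removed to very high order. Above frequency $\sqrt{n\log n/d}$, a ripple in the residual density and a ripple in the effect of the controls can jointly conceal a ripple in the curve.

After reviewing the literature, we describe the model and the estimator in Section \ref{sec:setup}. Section \ref{sec:J} treats the tuning parameter and Section \ref{sec:band} constructs confidence bands. Section \ref{sec:theory} states the theorems, and Section \ref{sec:conclusion} concludes. All proofs are in the Appendix.

\subsection*{Related Literature}

Partial means were studied by Newey (1994), and under unconfoundedness they are dose-response curves. Modeling the regressor in place of the outcome goes back at least to Robins, Mark and Newey (1992). The linear location model is a standard specification of the generalized propensity score (Robins, Hern\'an and Brumback, 2000; Hirano and Imbens, 2004; Imai and van Dyk, 2004). Balancing weights for continuous treatments appear in Ai, Linton, Motegi and Zhang (2021), and smoothing on a generated index in Mammen, Rothe and Schienle (2012).

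Doubly robust estimators (Kennedy, Ma, McHugh and Small, 2017; Colangelo and Lee, 2020) have a remainder bounded by the product of the errors in the outcome regression and in the conditional density. When the former cannot be learned, this bound reduces to the error in the latter, here $n^{-1/3}+\sqrt{d/n}$. The refinements of Bonvini and Kennedy (2022) and Kim and Wang (2026) use regularity in the controls. For scalar parameters, Cattaneo, Jansson and Ma (2019) correct the bias from a first step with $d\asymp\sqrt n$, and Su, Mou, Ding and Wainwright (2023) reach $d$ of order about $n^{2/3}$ with a binary treatment. We know of no earlier minimax rate for the present model.

Several of our tools have precedents. Removing bias by a Taylor expansion with independently estimated increments is due to Nemirovski (2000) and Koltchinskii and Li (2023). In that literature a known functional with $s$ derivatives in a $d$-dimensional parameter is estimated at rate $n^{-1/2}+(d/n)^{s/2}$ (Koltchinskii and Zhilova, 2021). The inverse density weight here is unknown and only Lipschitz in $\bbeta_0$, so smoothness must first be transferred from the regressor to the parameter. Logarithmic gains from expansions of growing order originate with Lepski, Nemirovski and Spokoiny (1999). Our lower bound perturbs two nuisance functions in concert, as in Robins and Ritov (1997) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). It uses periodic functions of a hidden index, which Bruna, Regev, Song and Tang (2021) and Song, Zadik and Bruna (2021) employ for computational hardness. Our bound applies to all estimators.

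\section{Partial Means and Covariate Adjustments}\label{sec:setup}

We observe a random sample $(y_i,x_i,\bw_i')$, $i=1,\dots,n$, with $\bw_i\in\mathbb R^d$, satisfying
\begin{equation}\label{eq:model}
x_i=m_i+v_i,\qquad m_i=\bw_i'\bbeta_0,\qquad v_i\text{ independent of }\bw_i,\qquad \E[v_i]=0.
\end{equation}
The coefficient $\bbeta_0$, the density $f$ of $v_i$, and the law of $\bw_i$ are unknown. The target is $\Upsilon_0(t)$ for $t\in\mathcal X=[-1/2,1/2]$. Identification requires overlap, so we take $|m_i|\le1$ and $f$ positive on $[-3,3]$. These numbers are chosen for convenience.

\subsection{Residualized and Semi-Linear Binscatter}

Under \eqref{eq:model}, residualized binscatter targets $u\mapsto\E[\mu_0(m_i+u,\bw_i)]-\E[y_i]$. This averages horizontally shifted curves, which is the distortion documented by CCFF. For example, let $m_i=w_i$ be uniform on $[-1,1]$ and $v_i$ standard normal. Then $\mu_0(x,w)=x^3$ is displayed as $u^3+u$.

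Semi-linear binscatter fails for a different reason. In the same design let $\mu_0(x,w)=w^2$, so that $x$ has no effect. By symmetry the population coefficient on $w_i$ is zero, and the plot targets $\E[w_i^2\mid x_i=x]$. Given $x_i=x$, the density of $|w_i|$ is proportional to $e^{-w^2/2}\cosh(xw)$, so this target increases strictly in $|x|$. The plot shows a U shape where the true curve is flat.

\subsection{The Residual-Weighted Estimator}\label{sec:est}

We keep the original regressor on the horizontal axis and use the residual to weight the observations. The ideal weight is $1/f(v_i)$, but neither $f$ nor $v_i$ is known.

\paragraph{Functions of the residual.} Let $K=\lceil\log n\rceil$ and $b_l=\min\{l,\sqrt K\}$. Divide the sample into two halves. Within each half, form disjoint subsets: an evaluation set and a fold $0$, each of size $n_0=\lfloor n/8\rfloor$, and folds $l=1,\dots,K$ of sizes $n_l=\lfloor n/(12b_l^2)\rfloor$. This is possible because $\sum_lb_l^{-2}<3$. Write $\E_1$ and $\E_2$ for averages over the two evaluation sets.

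Let $\widehat\bbeta_l$ be the least squares coefficient of $x$ on $\bw$ in fold $l$. For $i$ in the evaluation set of the same half, put $\widehat v_{il}=x_i-\bw_i'\widehat\bbeta_l$. For a smooth function $F$, define
\begin{equation}\label{eq:U}
\U_i[F]=\sum_{k=0}^K\frac{F^{(k)}(\widehat v_{i0})}{k!}\prod_{l=1}^k(\widehat v_{il}-\widehat v_{i0}).
\end{equation}
The $\widehat\bbeta_l$ are independent and unbiased. Averaging \eqref{eq:U} over folds $1,\dots,K$ therefore gives the Taylor expansion of $F(v_i)$ around $\widehat v_{i0}$.

\paragraph{Weights.} Let $\T_N$ denote the real trigonometric polynomials of degree at most $N$, and let
\[
V_N(u)=\frac1{2\pi}\sum_{|k|<2N}\min\{1,2-|k|/N\}e^{\mathrm iku}
\]
be the de la Vall\'ee Poussin kernel. Convolution with $V_N$ is over one period. Fix infinitely differentiable cutoffs with values in $[0,1]$: $\zeta$ equals one on $\mathcal X$ and vanishes off $(-1,1)$, while $\chi$ equals one on $[-2,2]$ and vanishes off $(-3,3)$. Fix a real Schwartz function $\psi$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Let $\chi_J$ be the convolution on $\mathbb R$ of $\chi$ with $J\psi(J\,\cdot)$, where the integer $J$ is the tuning parameter.

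Let $g$ be the $2\pi$-periodic function equal to $\chi f+1-\chi$ on $[-\pi,\pi]$. It is positive and agrees with $f$ on $[-2,2]$. We estimate it by
\[
\widehat g(u)=\E_1\big[\U_i[V_{6J}(u-\cdot)\chi_J]\big]+\big(V_{6J}*(1-\chi)\big)(u).
\]
The weight function is the $\widehat r\in\T_{3J}$ that solves the linear balancing equations
\begin{equation}\label{eq:balance}
\int_{-\pi}^{\pi}\big(\widehat r(u)\widehat g(u)-1\big)p(u)\,du=0\qquad\text{for all }p\in\T_{3J}.
\end{equation}

\paragraph{The curve.} The estimator is a univariate smoother of weighted outcomes:
\begin{equation}\label{eq:est}
\widehat\Upsilon(t)=\E_2\big[V_J(t-x_i)\,\zeta(x_i)\,\U_i[\widehat r\,]\,y_i\big].
\end{equation}
It requires $2K+2$ linear regressions and one Toeplitz system. If any of these is singular, we set $\widehat\Upsilon=0$.

\section{Choosing the Resolution}\label{sec:J}

The integer $J$ plays the role of the number of bins, with $V_J$ acting as a smooth bin of width about $1/J$. The bias of \eqref{eq:est} is of order $J^{-s}$ and the leading standard deviation is of order $\sqrt{J/n}$. The usual trade-off gives $J\asymp n^{1/(2s+1)}$.

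The controls impose a ceiling on $J$. Let $\tau=\sqrt{d/n}$, the order of the error in one residual. The correction \eqref{eq:U} inflates the noise by a bounded factor if $J\tau$ is small, and by at most $\exp(CJ\tau\sqrt{\log n})$ in general. For a small constant $c_1$, this suggests
\[
J_{\mathtt A}=\Big\lfloor\min\Big\{n^{\frac1{2s+1}},\ c_1\sqrt{n/d}\Big\}\Big\rfloor,\qquad
J_{\mathtt B}=\Big\lfloor\min\Big\{n^{\frac1{2s+1}},\ c_1\sqrt{n\log n/d}\Big\}\Big\rfloor.
\]
The first ceiling starts to bind when $d$ is of order $d^\star=n^{(2s-1)/(2s+1)}$, and the second when $d$ is of order $d^\star\log n$. The choice $J_{\mathtt B}$ can resolve features narrower than the error in the residuals. Theorem \ref{thm:lower} shows that no method can resolve finer ones.

\section{Quantifying Uncertainty}\label{sec:band}

When the ceiling does not bind, $\widehat\Upsilon(t)$ is asymptotically normal, and it is correctly centered under slight undersmoothing. This gives a band that needs no variance estimate, by a variant of the method of Kuchibhotla, Balakrishnan and Wasserman (2024).

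Divide the data into $R=\lceil25\log n\rceil$ batches of size $N=\lfloor n/R\rfloor$, and compute \eqref{eq:est} on each with a common $J$. At each point of the grid $\{-1/2+j/n:0\le j\le n\}$, take the interval from the $\lceil R/4\rceil$-th smallest to the $\lceil R/4\rceil$-th largest estimate. Let $\widehat I(t)$ be the interval at the grid point nearest to $t$, widened by $n^{-1/2}$ on each side. Theorem \ref{thm:band} shows that this band covers the whole curve with probability tending to one. A shape restriction such as linearity can thus be rejected when no function of that shape fits inside it.

\section{Theoretical Foundations}\label{sec:theory}

Fix $s\ge2$ and $L\geq10^3$. The H\"older norm of order $s$ is the largest of the sup-norms of the derivatives up to order $\lceil s\rceil-1$ and the H\"older constant, with exponent $s+1-\lceil s\rceil$, of the last of these. Let $\mathcal P_d$ be the class of laws satisfying the following conditions.

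\begin{assumption}\label{ass:main}
Model \eqref{eq:model} holds, and:
\begin{enumerate}[label=(\roman*),nosep]
\item $f$ is $L$-Lipschitz on $\mathbb R$, and $\E[e^{\lambda v_i}]\le e^{L\lambda^2}$ for all $\lambda\in\mathbb R$;
\item $|m_i|\le1$, and $f\ge1/L$ on $[-3,3]$;
\item $\bSigma=\E[\bw_i\bw_i']$ is invertible, and $\bw_i'\bSigma^{-1}\bw_i\le Ld$;
\item for every $\bw$, $\mu_0(\cdot,\bw)$ has H\"older norm of order $s$ at most $L$ on $[-1,1]$, and $\E[y_i^4\mid x_i,\bw_i]\le L$.
\end{enumerate}
\end{assumption}

Part (iii) is the usual bounded leverage condition. It allows continuous controls as well as fixed effects for groups of comparable size. No additivity, sparsity, or continuity in $\bw$ is assumed.

We write $X_n=O_\P(a_n)$ if $\lim_{M\to\infty}\limsup_n\sup\P[|X_n|>Ma_n]=0$, where the supremum is over $t\in\mathcal X$ and all laws under consideration. The number of controls $d$ may depend on $n$. Below, $c_0\in(0,1]$ is a small constant depending only on $L$.

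\begin{thm}[Upper Bound]\label{thm:upper}
Let Assumption \ref{ass:main} hold and $d\le c_0n/\log^2n$. Fix $\varepsilon>0$, and let $c_1>0$ be sufficiently small, depending on $(s,L,\varepsilon)$.
\begin{enumerate}[label=(\roman*)]
\item If $J=J_{\mathtt A}$, then $\widehat\Upsilon(t)-\Upsilon_0(t)=O_\P\big(n^{-s/(2s+1)}+(d/n)^{s/2}\big)$.
\item Suppose that $d\ge n^{\varepsilon}d^\star$, or that $m_i$ has a density bounded by $L$. If $J=J_{\mathtt B}$, then $\widehat\Upsilon(t)-\Upsilon_0(t)=O_\P(\rho_n)$.
\end{enumerate}
\end{thm}

Let $\mathcal P_d^\circ\subset\mathcal P_d$ consist of the laws for which $m_i$ has a density bounded by $L$ and $\mu_0$ is the sum of a function of $x$ and a function of $\bw$.

\begin{thm}[Lower Bound]\label{thm:lower}
There is $c>0$, depending only on $s$, such that for $d\le c_0n/\log^2n$,
\[
\liminf_{n\to\infty}\ \inf_{\widetilde\Upsilon}\ \sup_{\P\in\mathcal P_d^\circ}\P\big[|\widetilde\Upsilon-\Upsilon_0(0)|\ge c\rho_n\big]\ge\frac14,
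\]
where the infimum is over all estimators.
\end{thm}

Thus $\rho_n$ is the minimax rate over $\mathcal P_d$ when $d=O(d^\star)$ and when $n^\varepsilon d^\star\le d\le c_0n/\log^2n$. This includes $d\asymp n^\vartheta$ for every $\vartheta\in[0,1)$. In the window between these two ranges, our bounds over $\mathcal P_d$ differ by at most a factor $(\log n)^{s/2}$. With a bounded index density there is no window, and the univariate rate is attainable if and only if $d=O(d^\star\log n)$. For $d>c_0n/\log^2n$, appending irrelevant controls in Theorem \ref{thm:lower} gives a lower bound of order $(\log n)^{-3s/2}$.

\begin{remark}[Improvements over literature]
A remainder of order $\sqrt{d/n}$ permits the univariate rate only for $d=O(n^{1/(2s+1)})$, a range that shrinks as the curve becomes smoother. The true range expands. Moreover, Theorem \ref{thm:upper} has no term reflecting the slow rate $n^{-1/3}$ at which $f$ can be estimated. The densities used in the lower bound have bounded H\"older norm of order $s-1$, so assuming that much smoothness of $f$ would not improve the rate.
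\end{remark}

\begin{thm}[Confidence Band]\label{thm:band}
Let Assumption \ref{ass:main} hold with $\V[y_i\mid x_i,\bw_i]\ge1/L$. Suppose that $NJ^{-2s-1}\to0$, $J\le N^{2/9}$, and $J^2d/N\to0$. Then, uniformly over such laws,
\[
\P\big[\Upsilon_0(t)\in\widehat I(t)\text{ for all }t\in\mathcal X\big]\to1,\qquad
\sup_{t\in\mathcal X}|\widehat I(t)|=O_\P\big(\sqrt{J\log n/n}\big).
\]
\end{thm}

Such a $J$ exists whenever $d=o((n/\log n)^{(2s-1)/(2s+1)})$. The band is conservative, but its width can exceed $(\log n/n)^{s/(2s+1)}$ by an arbitrarily slowly diverging factor. This is the optimal uniform rate without controls (Stone, 1982).

Our last result, an adaptation of the argument of Robins and Ritov (1997), shows that independence cannot be replaced by finitely many moment restrictions.

\begin{prop}[Moment Restrictions]\label{prop:mean}
Fix $k\ge1$. In Assumption \ref{ass:main}, replace independence by the requirement that $\E[v_i^j\mid\bw_i]$ be constant for $j\le k$, and impose the conditions on $v_i$ and $f$ conditionally on $\bw_i$. Then no estimator of $\Upsilon_0(0)$ is uniformly consistent, even when $d=1$.
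\end{prop}

\section{Conclusion}\label{sec:conclusion}

When the residualized regressor is independent of the controls, the fully nonparametric partial mean escapes the curse of dimensionality. Controls are free up to about $n^{(2s-1)/(2s+1)}$, and beyond that they cost $(d/(n\log n))^{s/2}$. Residualization delivers the correct curve once the residuals are used as weights.

Our sample splitting and constants are chosen for the proofs and have not been tuned for finite samples. We leave open the case $s<2$, the narrow window noted after Theorem \ref{thm:lower}, and bands with exact nominal coverage.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Ai, C., O. Linton, K. Motegi and Z. Zhang (2021). A unified framework for efficient estimation of general treatment models. \emph{Quantitative Economics} 12.

Bonvini, M. and E. H. Kennedy (2022). Fast convergence rates for dose-response estimation. arXiv:2207.11825.

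Bruna, J., O. Regev, M. J. Song and Y. Tang (2021). Continuous LWE. \emph{Proceedings of STOC}.

Cattaneo, M. D., R. K. Crump, M. H. Farrell and Y. Feng (2024). On binscatter. \emph{American Economic Review} 114. arXiv:1902.09608.

Cattaneo, M. D., M. Jansson and X. Ma (2019). Two-step estimation and inference with possibly many included covariates. \emph{Review of Economic Studies} 86.

Colangelo, K. and Y.-Y. Lee (2020). Double debiased machine learning nonparametric inference with continuous treatments. arXiv:2004.03036.

DeVore, R. A. and G. G. Lorentz (1993). \emph{Constructive Approximation}. Springer.

Hirano, K. and G. W. Imbens (2004). The propensity score with continuous treatments. In \emph{Applied Bayesian Modeling and Causal Inference from Incomplete-Data Perspectives}. Wiley.

Imai, K. and D. A. van Dyk (2004). Causal inference with general treatment regimes. \emph{Journal of the American Statistical Association} 99.

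Kennedy, E. H., Z. Ma, M. D. McHugh and D. S. Small (2017). Non-parametric methods for doubly robust estimation of continuous treatment effects. \emph{Journal of the Royal Statistical Society B} 79.

Kim, S.-J. and K. Wang (2026). Estimating continuous treatment effects with two-stage kernel ridge regression. arXiv:2604.13410.

Koltchinskii, V. and M. Li (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Koltchinskii, V. and M. Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 57.

Kuchibhotla, A. K., S. Balakrishnan and L. Wasserman (2024). The HulC: confidence regions from convex hulls. \emph{Journal of the Royal Statistical Society B} 86.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.

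Mammen, E., C. Rothe and M. Schienle (2012). Nonparametric regression with nonparametrically generated covariates. \emph{Annals of Statistics} 40.

Nemirovski, A. (2000). Topics in non-parametric statistics. \emph{Lecture Notes in Mathematics} 1738. Springer.

Newey, W. K. (1994). Kernel estimation of partial means and a general variance estimator. \emph{Econometric Theory} 10.

Nikol'skii, S. M. (1975). \emph{Approximation of Functions of Several Variables and Imbedding Theorems}. Springer.

Robins, J. M., M. A. Hern\'an and B. Brumback (2000). Marginal structural models and causal inference in epidemiology. \emph{Epidemiology} 11.

Robins, J. M., S. D. Mark and W. K. Newey (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. \emph{Biometrics} 48.

Robins, J. M. and Y. Ritov (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statistics in Medicine} 16.

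Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.

Song, M. J., I. Zadik and J. Bruna (2021). On the cryptographic hardness of learning single periodic neurons. \emph{Advances in Neural Information Processing Systems} 34.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10.

Su, F., W. Mou, P. Ding and M. J. Wainwright (2023). When is the estimated propensity score better? High-dimensional analysis and bias correction. arXiv:2303.17102.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.

\endgroup

\appendix

\section{Setup and Notation}\label{app:setup}

Constants $C,c>0$ depend only on $(s,L)$ and the fixed functions $\zeta,\chi,\psi$, and $n$ is large. For periodic functions, integrals and the norms $\|\cdot\|_q$ are over $[-\pi,\pi]$. For random variables, $\|X\|_\P=(\E[X^2])^{1/2}$. The operator $P$ integrates over a fresh observation $(y,x,\bw)$, holding all estimates fixed. Being a Lipschitz density, $f$ is bounded by $C$.

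\paragraph{Approximation theory.} We use the following classical facts (DeVore and Lorentz, 1993; Nikol'skii, 1975).
\begin{enumerate}[label=(F\arabic*)]
\item $V_N$ is even, $\|V_N\|_1\le3$, $\|V_N\|_\infty\le N$, and $V_N*p=p$ for $p\in\T_N$. If a periodic $h$ has H\"older norm of order $a\in\{1,s\}$ at most one, then $\|V_N*h-h\|_\infty\le CN^{-a}$.
\item For $p\in\T_N$, $\|p'\|_\infty\le N\|p\|_\infty$ and $\|p\|_\infty\le CN^{1/q}\|p\|_q$, $q=1,2$. If a Schwartz function $F$ has Fourier transform supported in $[-B,B]$, then $\|F'\|_{L_q(\mathbb R)}\le B\|F\|_{L_q(\mathbb R)}$.
\item The orthogonal projection onto $\T_N$, $N\geq2$, is convolution with a kernel $\mathcal D_N$ satisfying $\|\mathcal D_N\|_1\le C\log N$ and $|\mathcal D_N(u)|\le C/|u|$ on $[-\pi,\pi]$.
\end{enumerate}
Since $\psi$ has integral one, vanishing higher moments, and rapid decay,
\begin{equation}\label{eq:chi}
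\sup_u|\chi_J(u)-\chi(u)|\le CJ^{-s-1},\qquad |\chi_J(u)|\le C/(1+u^2).
\end{equation}

\paragraph{The first-step regressions.} The matrix Chernoff inequality (Tropp, 2012) states that an average of $M$ i.i.d.\ positive semidefinite $d\times d$ matrices, with mean $\mathbf I$ and norm at most $b$, has smallest eigenvalue below $1/2$ with probability at most $de^{-M/(8b)}$. Here $b=Ld$ and $n_l\ge cn/\log n$. If $d\le c_0n/\log^2n$ and $c_0$ is small, then with probability $1-o(1)$ every fold satisfies $\sum_i\bw_i\bw_i'\succeq n_l\bSigma/2$.

In Lemmas \ref{lem:U}--\ref{lem:lin} we condition on the controls in the folds and assume this event. The residuals in the folds keep their law, by independence. Hence the errors $\be_l=\widehat\bbeta_l-\bbeta_0$ are independent and centered, and for every $\bq\in\mathbb R^d$,
\begin{equation}\label{eq:subg}
\E[\exp(\bq'\be_l)]\le\exp(2L\,\bq'\bSigma^{-1}\bq/n_l).
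\end{equation}
Fix $\bw$ with $\bw'\bSigma^{-1}\bw\le Ld$ and put $\xi_l=\bw'\be_l$. For $\mathcal S\subset\{1,\dots,k\}$ with $k\le K$, put $\Pi_{\mathcal S}=\prod_{l\in\mathcal S}(\xi_0-\xi_l)$. There is $C_0=C_0(L)\geq1$ such that
\begin{equation}\label{eq:mom}
\|\xi_0^j\|_\P\le(C_0\tau\sqrt j)^j\quad(j\ge1),\qquad \|\Pi_{\mathcal S}\|_\P\le(C_0\tau b_k)^{|\mathcal S|}.
\end{equation}
The first bound is the sub-Gaussian moment bound implied by \eqref{eq:subg}. For the second, $\E[\xi_l^2]\le C\tau^2b_k^2$ for $l\le k$, so independence and Minkowski's inequality give
\[
\E[\Pi_{\mathcal S}^2]=\E\prod_{l\in\mathcal S}\big(\xi_0^2+\E[\xi_l^2]\big)\le\big(C\tau^2|\mathcal S|+C\tau^2b_k^2\big)^{|\mathcal S|},
\]
and $|\mathcal S|\le k\le b_k^2$.

Finally, set
\[
B=13J,\qquad\kappa=C_0B\tau,\qquad\Lambda=\sum_{k=1}^K\frac{k^2}{k!}(\kappa b_k)^{k-1}\ge1.
\]
Using $b_k\le\sqrt K$ and $k\le2^{k-1}$ for the first bound below, and $b_k\le k$ and $k^k\le e^kk!$ for the second,
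\begin{equation}\label{eq:Lambda}
\Lambda\le e^{2\kappa\sqrt K},\qquad\text{and}\qquad\Lambda\le C\ \text{ if }\kappa\le1/(2e).
\end{equation}

\section{Technical Lemmas}

The lemmas assume Assumption \ref{ass:main} and
\begin{equation}\label{eq:standing}
d\le c_0n/\log^2n,\qquad J\to\infty,\qquad J\le n^{2/9},\qquad\kappa\le\sqrt K/100.
\end{equation}
These conditions imply $\Lambda\le2n^{1/50}$, $J\tau\le C\sqrt{\log n}$, and $J\tau^2\le C$.

The first lemma compares \eqref{eq:U} with evaluation at the true residual.

\begin{lem}[Estimated Residuals]\label{lem:U}
Let $F(u)=F(u;y,x)$ be infinitely differentiable in $u$. Suppose that for all $k\ge1$ and $\xi\in\mathbb R$,
\[
\E[F^{(k)}(v-\xi)^2\mid\bw]^{1/2}\le S_1B^{k-1},\qquad\big|\E[F^{(k)}(v-\xi)\mid\bw]\big|\le S_2B^{k-1}.
\]
Then, with $F_i=F(\cdot\,;y_i,x_i)$ and $j=1,2$,
\[
\big\|\E_j\big[\U_i[F_i]-F_i(v_i)\big]\big\|_\P\le C\Lambda(\tau S_1+S_2)/\sqrt n.
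\]
\end{lem}

The next two lemmas concern the weights. Write $g_J=V_{6J}*g$ and $\epsilon_n=\Lambda(1+J\tau)\sqrt{J/n}+J^{-s}$.

\begin{lem}[Residual Density]\label{lem:g}
For every nonrandom $p\in\T_{12J}$,
\begin{equation}\label{eq:star}
\big\|\E_1\big[\U_i[p\chi_J]-(p\chi)(v_i)\big]\big\|_\P\le C\Lambda\frac{J\tau\|p\|_2+\|p\|_1}{\sqrt n}+C\|p\|_1J^{-s}.
\end{equation}
Moreover, $\sup_u\|\widehat g(u)-g_J(u)\|_\P\le C\epsilon_n$, and the event $\mathcal E=\{\|\widehat g-g_J\|_\infty\le1/J\}$ has probability $1-o(1)$.
\end{lem}

\begin{lem}[Balancing Weights]\label{lem:r}
On $\mathcal E$, equation \eqref{eq:balance} has a unique solution, and
\[
\|\widehat r-1/g\|_\infty\le C(\log J)/J,\qquad\|\widehat r\,'\|_\infty\le C\log J.
\]
\end{lem}

For the last lemma, let $a_t=V_J(t-x)\zeta(x)y$ and $A=\sup_u\E|V_J(u-m)|$. By (F1), $A\le J$ always, and $A\le3L$ if $m$ has a density bounded by $L$.

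\begin{lem}[Stochastic Linear Approximation]\label{lem:lin}
There are nonrandom periodic functions $p_t$ with $\|p_t\|_1\le C$ and $\|p_t\|_\infty\le CA$ such that
\begin{align*}
\widehat\Upsilon(t)-\Upsilon_0(t)&=(\E_2-P)\big[a_t/g(v)\big]-(\E_1-P)\big[(p_t\chi)(v)\big]\\
&\qquad+O_\P\Big(J^{-s}+\Lambda\frac{\log J+J\tau\sqrt A}{\sqrt n}\Big).
\end{align*}
Both $a_t/g(v)$ and $(p_t\chi)(v)$ have second moment at most $CJ$ and third absolute moment at most $CJ^2$.
\end{lem}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:U}}

For a generic observation, $\widehat v_l=v-\xi_l$. With $[k]=\{1,\dots,k\}$, write $\U[F]-F(v)=\Delta=\sum_{k=0}^K\Delta_k$, where
\[
\Delta_0=F(v-\xi_0)-F(v),\qquad\Delta_k=F^{(k)}(v-\xi_0)\Pi_{[k]}/k!\quad(k\geq1).
\]
We bound the three terms of
\[
\E_j\Delta=(\E_j-P)\Delta+\big(P\Delta-\E[P\Delta\mid\be_0]\big)+\E[P\Delta\mid\be_0].
\]

\textbf{Step 1:} Given $\bw$ and the $\be_l$, the $\xi_l$ are constants. The first hypothesis and \eqref{eq:mom} give $\|\Delta_0\|_\P\le C_0\tau S_1$, by integrating $F'$, and
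\[
\|\Delta_k\|_\P\le S_1B^{k-1}(C_0\tau b_k)^k/k!=C_0\tau S_1b_k(\kappa b_k)^{k-1}/k!.
\]
The evaluation set is independent of the folds, so $\|(\E_j-P)\Delta\|_\P\le\|\Delta\|_\P/\sqrt{n_0}\le C\Lambda\tau S_1/\sqrt n$.

\textbf{Step 2:} The term $P\Delta_0$ depends only on $\be_0$. For $k\ge1$, let $h_k=\E[F^{(k)}(v-\xi_0)\mid\bw,\be_0]$, so that $|h_k|\le S_2B^{k-1}$ and $P\Delta_k=P[h_k\Pi_{[k]}]/k!$. For $1\le l\le k$, this is an affine function of $\be_l$ with gradient $-\bq_l/k!$, where
\[
\bq_l=P\big[h_k\Pi_{[k]\setminus\{l\}}\bw\big].
\]
The coordinates of $\bSigma^{-1/2}\bw$ are orthonormal. Bessel's inequality therefore gives $\bq_l'\bSigma^{-1}\bq_l\le P[h_k^2\Pi_{[k]\setminus\{l\}}^2]$, with no factor of $d$. By the Efron--Stein inequality, \eqref{eq:subg}, \eqref{eq:mom}, and $1/n_l\le Ck^2/n$,
\[
\E\big[\V[P\Delta_k\mid\be_0]\big]\le\frac C{(k!)^2}\sum_{l=1}^k\frac{\E[\bq_l'\bSigma^{-1}\bq_l]}{n_l}\le\frac{Ck^3}{n\,(k!)^2}S_2^2(\kappa b_k)^{2(k-1)}.
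\]
Taking square roots and summing over $k$ bounds the second term by $C\Lambda S_2/\sqrt n$.

\textbf{Step 3:} Integrating over $\be_1,\dots,\be_K$ replaces $\Pi_{[k]}$ by $\xi_0^k$. It thus replaces $\Delta$ by the Taylor remainder
\[
-\frac{\xi_0^{K+1}}{K!}\int_0^1(1-\lambda)^KF^{(K+1)}\big(v-(1-\lambda)\xi_0\big)\,d\lambda.
\]
The second hypothesis, Jensen's inequality and \eqref{eq:mom} yield
\[
\big\|\E[P\Delta\mid\be_0]\big\|_\P\le S_2B^K\frac{(C_0\tau\sqrt{K+1})^{K+1}}{(K+1)!}\le CS_2\Big(\frac{e\kappa}{\sqrt K}\Big)^K\le\frac{CS_2}n,
\]
where the last step uses \eqref{eq:standing} and $K\ge\log n$. \qed

\subsection{Proof of Lemma \ref{lem:g}}

The function $F=p\chi_J$ is Schwartz, with Fourier transform supported in $[-B,B]$. By \eqref{eq:chi}, $\|F\|_{L_q(\mathbb R)}\le C\|p\|_q$ for $q=1,2$. Since $v$ is independent of $\bw$ and $f$ is bounded, (F2) gives the first hypothesis of Lemma \ref{lem:U} with $S_1=CJ\|p\|_2$. Integrating by parts,
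\[
\Big|\int_{\mathbb R}F^{(k)}(u-\xi)f(u)\,du\Big|=\Big|\int_{\mathbb R}F^{(k-1)}(u-\xi)f'(u)\,du\Big|\le CB^{k-1}\|p\|_1,
\]
so the second holds with $S_2=C\|p\|_1$. Also $|p(\chi_J-\chi)|\le C\|p\|_1J^{-s}$ everywhere, by (F2) and \eqref{eq:chi}. This proves \eqref{eq:star}.

Now take $p=V_{6J}(u-\cdot)$, for which $\|p\|_1\le3$ and $\|p\|_2\le C\sqrt J$. Then
\begin{equation}\label{eq:gdiff}
\widehat g(u)-g_J(u)=\E_1\big[\U_i[p\chi_J]\big]-P[(p\chi)(v)].
\end{equation}
Since $\|(\E_1-P)[(p\chi)(v)]\|_\P\le C\sqrt{J/n}$, the second claim follows from \eqref{eq:star}. Finally, $\widehat g-g_J\in\T_{12J}$ because $\U_i$ is linear. By (F2) and Markov's inequality,
\[
\P[\mathcal E^c]\le CJ^3\epsilon_n^2\le Cn^{8/9+1/25-1}\log n+CJ^{3-2s}\to0.
\]
This proves the last claim. \qed

\subsection{Proof of Lemma \ref{lem:r}}

The function $g$ is $C$-Lipschitz with $1/L\le g\le C$. By (F1), $\|g_J-g\|_\infty\le C/J$ and $\|g_J'\|_\infty\le C$. On $\mathcal E$, (F2) gives $\|(\widehat g-g_J)'\|_\infty\le12$. Hence $\widehat g$ is $C$-Lipschitz, $\|\widehat g-g\|_\infty\le C/J$, and $\widehat g\ge1/(2L)$. The system \eqref{eq:balance} is therefore positive definite.

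Let $r_0=V_J*(1/g)\in\T_{2J}$, so that $\|r_0-1/g\|_\infty\le C/J$ and $\|r_0'\|_\infty\le C$. Put $q=\widehat r-r_0\in\T_{3J}$ and $z=1-r_0\widehat g$, and note that $\|z\|_\infty\le C/J$. With $\mathcal D=\mathcal D_{3J}$, equation \eqref{eq:balance} reads $\mathcal D*(\widehat gq)=\mathcal D*z$. Pairing with $q$ gives $\int\widehat gq^2=\int zq$, so $\|q\|_2\le C/J$. Since $\mathcal D*q=q$,
\[
\widehat g(u)q(u)=(\mathcal D*z)(u)+\int\mathcal D(u')\big(\widehat g(u)-\widehat g(u-u')\big)q(u-u')\,du'.
\]
By (F3), the first term is at most $C(\log J)/J$ in absolute value. By (F3) and the Lipschitz property, the second is at most $C\|q\|_1\le C/J$. Thus $\|q\|_\infty\le C(\log J)/J$, and (F2) gives $\|q'\|_\infty\le C\log J$. \qed

\subsection{Proof of Lemma \ref{lem:lin}}

We work on $\mathcal E$, which depends only on the first half of the sample.

\textbf{Step 1:} The conditional density of $x$ is bounded, so $\E[|a_t|^j\mid\bw]\le CJ^{j-1}$ for $j=1,2,3$. By Lemma \ref{lem:r} and (F2), $\|\widehat r^{(k)}\|_\infty\le CB^{k-1}\log J$ for $k\ge1$. Conditionally on the first half, apply Lemma \ref{lem:U} to $F=a_t\widehat r$ with $S_1=C\sqrt J\log J$ and $S_2=C\log J$. As $\tau\sqrt J\le C$,
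\[
\widehat\Upsilon(t)=\E_2[a_t\widehat r(v)]+O_\P(\Lambda\log J/\sqrt n).
\]
The conditional standard deviation of $\E_2[a_t(\widehat r-1/g)(v)]$ is at most $C\log J/\sqrt{nJ}$. Hence
\begin{equation}\label{eq:step1}
\widehat\Upsilon(t)=(\E_2-P)[a_t/g(v)]+P[a_t\widehat r(v)]+O_\P(\Lambda\log J/\sqrt n).
\end{equation}

\textbf{Step 2:} Extend $\zeta\mu_0(\cdot,\bw)$ periodically from $[-\pi,\pi]$, and let $\mu_J(\cdot,\bw)\in\T_J$ be its convolution with $V_{\lfloor J/2\rfloor}$. By (F1), $|\mu_J-\zeta\mu_0|\le CJ^{-s}$ uniformly in both arguments. Define
\[
\Phi_t(u)=\E\big[V_J(t-m-u)\,\mu_J(m+u,\bw)\big].
\]
For each $\bw$, the expression in brackets belongs to $\T_{3J}$ as a function of $u$. Therefore $\Phi_t\in\T_{3J}$, whatever the dependence of $\mu_0$ on $\bw$. Moreover,
\[
\|\Phi_t\|_1\le C,\qquad\|\Phi_t\|_\infty\le CA,\qquad\int\Phi_t=\E[\mu_J(t,\bw)]=\Upsilon_0(t)+O(J^{-s}).
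\]

Where $\zeta(x)\ne0$ we have $|x-m|\le2$, so the conditional density of $x$ is $f(x-m)=g(x-m)$. Since $\widehat rg$ is bounded,
\[
P[a_t\widehat r(v)]=P\int V_J(t-x')\zeta(x')\mu_0(x',\bw)(\widehat rg)(x'-m)\,dx'=\int\Phi_t\widehat rg+O(J^{-s}).
\]
Because $\Phi_t\widehat r\in\T_{6J}$, we may replace $g$ by $g_J$ in the last integral. By \eqref{eq:balance}, $\int\Phi_t\widehat r\widehat g=\int\Phi_t$. It follows that
\begin{equation}\label{eq:step2}
P[a_t\widehat r(v)]=\Upsilon_0(t)-\int\Phi_t\widehat r(\widehat g-g_J)+O(J^{-s}).
\end{equation}

\textbf{Step 3:} By Lemmas \ref{lem:g} and \ref{lem:r}, replacing $\widehat r$ by $1/g$ on the right of \eqref{eq:step2} changes it by at most
\[
\frac{C\log J}J\int|\Phi_t|\,|\widehat g-g_J|=O_\P\Big(\frac{\epsilon_n\log J}J\Big)=O_\P\Big(\frac{\Lambda\log J}{\sqrt n}+J^{-s}\Big).
\]
Let $p_t=V_{6J}*(\Phi_t/g)\in\T_{12J}$. It satisfies $\|p_t\|_1\le C$ and $\|p_t\|_\infty\le CA$, so $\|p_t\|_2\le C\sqrt A$. Integrating \eqref{eq:gdiff} against $\Phi_t/g$ gives
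\[
\int(\Phi_t/g)(\widehat g-g_J)=\E_1\big[\U_i[p_t\chi_J]\big]-P[(p_t\chi)(v)].
\]
Applying \eqref{eq:star} and combining with \eqref{eq:step1} and \eqref{eq:step2} proves the expansion. The moment bounds follow from those for $a_t$ and $p_t$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Let $J_0=n^{1/(2s+1)}\le n^{1/5}$. Both choices of $J$ diverge, since $1/\tau\ge\log n$, and both satisfy \eqref{eq:standing} for small $c_1$. Because $J\le J_0$,
\begin{equation}\label{eq:sd}
\sqrt{J/n}=J^{-s}(J/J_0)^{s+1/2}\le J^{-s}.
\end{equation}
The two leading terms in Lemma \ref{lem:lin} are thus $O_\P(J^{-s})$. In each case $J^{-s}$ has the order claimed, so it remains to show that
\[
\Lambda(\log J+J\tau\sqrt A)/\sqrt n=O(J^{-s}).
\]

For $J=J_{\mathtt A}$, take $c_1$ so small that $\kappa\le1/(2e)$. Then $\Lambda$ and $J\tau$ are bounded, and the claim follows from $A\le J$ and \eqref{eq:sd}.

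For $J=J_{\mathtt B}$, \eqref{eq:Lambda} gives $\Lambda\le n^{Cc_1}$. If $d\ge n^\varepsilon d^\star$, then $J\le J_0n^{-\varepsilon/3}$, and by \eqref{eq:sd} the left side is $O(J^{-s}n^{Cc_1-\varepsilon/3}\sqrt{\log n})$. If instead $m$ has a density bounded by $L$, then $A\le3L$ and the left side is $O(n^{Cc_1-1/2}\log n)$, whereas $J^{-s}\ge n^{-1/2+1/(4s+2)}$. A small $c_1$ suffices in both cases. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

The first term of $\rho_n$ is classical. Let the first control $w_0$ be uniform on $[-1/2,1/2]$ and the others independent signs. Let $x=w_0+v$ and $y=\mu(x)+e$, with $v$ and $e$ independent standard normal. Compare $\mu=0$ with $\mu(x)=ch^s\zeta(x/h)$, where $h=n^{-1/(2s+1)}$. Both laws are in $\mathcal P_d^\circ$ for small $c$, and the Kullback--Leibler divergence of the samples is at most $Cc^2$. Le Cam's two-point bound gives the claim.

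The first term dominates when $d<d^\star$. We may therefore assume $d\ge d^\star\ge n^{3/5}$ and prove the bound for the second term.

\textbf{Step 1: The hypotheses.} Let $D=d-1$ and $\bw=(w_0,\bz')'$, where $w_0$ is as above and $\bz\sim\mathsf N(0,\mathbf I_D)$ is independent of it. We truncate $\bz$ in Step 4. Let $m=w_0+\bz'\bth$, and draw $\bth$ from the prior $\mathsf N(0,\mathbf I_D/n)$. Set
\[
\omega^2=152\,n\log n/D,\qquad\alpha=\omega^{-1},\qquad\eta=\omega^{1-s}.
\]
Then $\omega\to\infty$, and $\eta\le\alpha$ because $s\ge2$. The outcome takes the values $\pm1$. Let $\varphi$ be the standard normal density. Under the null, $f=\varphi$ and $\mu_0=0$. Under the alternative,
\[
f(v)=\frac{\varphi(v)(1+\eta\cos\omega v)}{z_0},\qquad
\mu_0(x,\bw)=\nu(x,m):=\alpha\cos\omega m-\frac{\alpha\eta}2\cos\omega x,
\]
where $z_0=1+\eta e^{-\omega^2/2}\ge1$.

\textbf{Step 2: A cancellation.} For fixed $\bth$, the likelihood ratio of one observation is $G/z_0$, where
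\[
G(x,m,y)=\big(1+\eta\cos\omega(x-m)\big)\big(1+y\,\nu(x,m)\big).
\]
The average of $\cos\omega(x-m)\cos\omega m$ over a period in $m$ is $\frac12\cos\omega x$. Hence the average of $G$ over a period in $m$ is exactly one, for every $(x,y)$. Now expand
\begin{align*}
H(x,m_1,m_2)&:=\frac12\sum_{y=\pm1}G(x,m_1,y)G(x,m_2,y)\\
&=\big(1+\eta\cos\omega(x-m_1)\big)\big(1+\eta\cos\omega(x-m_2)\big)\big(1+\nu(x,m_1)\nu(x,m_2)\big)\\
&=\sum_{|j|\le4}\ \sum_{|k|,|l|\le2}c_{jkl}\,e^{\mathrm i\omega(jx+km_1+lm_2)}.
\end{align*}
The coefficients satisfy
\begin{equation}\label{eq:coef}
c_{000}=1,\qquad\sum_{j,k,l}|c_{jkl}|\le C,\qquad\sum_{(k,l)\ne(0,0)}|c_{0kl}|\le C\alpha^2.
\end{equation}
The first identity is the cancellation just noted. The last bound holds because the only terms of first order in $(\alpha,\eta)$ are $\eta\cos\omega(x-m_1)$ and $\eta\cos\omega(x-m_2)$, which have $j=\pm1$.

\textbf{Step 3: The mixtures are indistinguishable.} Condition on all the controls. Let $Q_0$ and $Q_1$ be the laws of $(x_i,y_i)_{i\le n}$ under the null and the alternative, mixed over the prior. The ratio $dQ_1/dQ_0$ is the posterior mean, under the null, of $\prod_i(G(x_i,m_i,y_i)/z_0)$. Under the null, the $y_i$ are independent signs, independent of everything else. Consequently,
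\begin{equation}\label{eq:second}
\int\Big(\frac{dQ_1}{dQ_0}\Big)^2dQ_0\le\E\prod_{i=1}^nH\big(w_{0i}+X_i,\ w_{0i}+\bz_i'\bth_1,\ w_{0i}+\bz_i'\bth_2\big).
\end{equation}
Here $\bX=(X_i)_{i\le n}$, with $X_i=x_i-w_{0i}$, has its null law, and $\bth_1,\bth_2$ are independent draws from the posterior given $\bX$.

Let $\bZ$ have rows $\bz_i'$. The event $\mathcal Z=\{\|\bZ\|^2\le9n\}$, in operator norm, has probability $1-o(1)$. The vector $(\bX,\bth_1,\bth_2)$ is centered Gaussian with density $p(\bX,\bth_1)p(\bX,\bth_2)/p(\bX)$, where $p$ denotes null densities. On $\mathcal Z$, the quadratic form of its precision matrix is therefore at most
\[
\sum_{a=1,2}\big(\|\bX-\bZ\bth_a\|^2+n\|\bth_a\|^2\big)\le4\|\bX\|^2+19n\big(\|\bth_1\|^2+\|\bth_2\|^2\big).
\]
So its covariance dominates that of independent centered Gaussian vectors $\widetilde\bX,\widetilde\bth_1,\widetilde\bth_2$ with covariances $\mathbf I_n/4$, $\mathbf I_D/(19n)$ and $\mathbf I_D/(19n)$. We take these independent of $\bZ$.

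Expand the product in \eqref{eq:second} into exponentials. The $w_{0i}$ contribute factors of modulus one. The expectation of each remaining exponential is a centered Gaussian characteristic function, which is positive and increases when the covariance decreases. On $\mathcal Z$, the right side of \eqref{eq:second} is thus at most
\[
\Gamma(\bZ)=\E\Big[\prod_{i=1}^n\sum_{j,k,l}|c_{jkl}|\,e^{\mathrm i\omega(j\widetilde X_i+\bz_i'(k\widetilde\bth_1+l\widetilde\bth_2))}\ \Big|\ \bZ\Big].
\]
For every $\bZ$, the expansion of $\Gamma(\bZ)$ consists of nonnegative terms, one of which is $c_{000}^n=1$. Hence $\Gamma\ge1$. Integrating first over the $\bz_i$ and $\widetilde X_i$,
\[
\E[\Gamma]=\E\Big[\Big(\sum_{j,k,l}|c_{jkl}|\exp\Big(-\frac{\omega^2j^2}8-\frac{\omega^2}2\|k\widetilde\bth_1+l\widetilde\bth_2\|^2\Big)\Big)^n\Big].
\]
A chi-squared variable with $D$ degrees of freedom is below $D/2$ with probability at most $e^{-D/16}$. Outside an event of probability $24e^{-D/16}$, we thus have $\|k\widetilde\bth_1+l\widetilde\bth_2\|^2\ge D/(38n)$ for all 24 pairs $(k,l)\ne(0,0)$. By \eqref{eq:coef},
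\[
\E[\Gamma]\le\exp\big(Cne^{-\omega^2/8}\big)\Big\{\exp\big(Cn\alpha^2e^{-\omega^2D/(76n)}\big)+24\exp\big(Cn\alpha^2-D/16\big)\Big\}.
\]
Our choice of $\omega$ gives $e^{-\omega^2/8}\le n^{-19}$, $e^{-\omega^2D/(76n)}=n^{-2}$, and $n\alpha^2=D/(152\log n)=o(D)$. Hence $\E[\Gamma]\to1$. The total variation distance between the two mixed laws of the full sample is at most $\P[\mathcal Z^c]+(\E[\Gamma]-1)^{1/2}$, which tends to zero.

\textbf{Step 4: Membership and separation.} Restrict the prior to $D/(2n)\le\|\bth\|^2\le2D/n$, an event of probability $1-o(1)$. For such $\bth$, condition $\bz$ on $\{\|\bz\|^2\le2D,\ |\bz'\bth|\le1/2\}$. The discarded event has probability at most
\[
e^{-D/8}+2e^{-n/(16D)}\le n^{-3}.
\]
These changes alter each mixed law of the sample by $o(1)$ in total variation.

After the changes, $|m|\le1$ and $m$ has density at most one. Also $\E[\bz\bz']\succeq\mathbf I_D/2$ by the Cauchy--Schwarz inequality, and $\bSigma$ is block diagonal, so $\bw'\bSigma^{-1}\bw\le3+4D$. Both residual densities are even and lie between $\varphi/2$ and $2\varphi$. This gives $f\ge10^{-3}$ on $[-3,3]$ and $\E[e^{\lambda v}]\le2e^{\lambda^2/2}-1\le e^{\lambda^2}$. They are $1$-Lipschitz because $\eta\omega\le1$. Finally, $\nu$ is additive, and its H\"older norm in $x$ is at most one because $\alpha\eta=\omega^{-s}$. All the laws therefore belong to $\mathcal P_d^\circ$.

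Under the null, $\Upsilon_0(0)=0$. Under the alternative,
\[
\Upsilon_0(0)=\alpha\E[\cos\omega m]-\omega^{-s}/2,\qquad|\E[\cos\omega m]|\le e^{-\omega^2\|\bth\|^2/2}+2n^{-3}\le3n^{-3}.
\]
Since $d\ge d^\star$ implies $\omega^{-s}\ge n^{-1/2}$ for large $n$, we have $|\Upsilon_0(0)|\ge\omega^{-s}/3$. An estimate with error below $\omega^{-s}/6$ identifies the hypothesis. By Step 3, every estimator therefore has error at least $\omega^{-s}/6$ with probability at least $1/2-o(1)$ under some law in $\mathcal P_d^\circ$. As $\omega^{-s}\asymp(d/(n\log n))^{s/2}$, the proof is complete. \qed

\subsection{Proof of Theorem \ref{thm:band}}

Apply Lemma \ref{lem:lin} to one batch, with $N$ in place of $n$. The rate conditions imply \eqref{eq:standing}, $J\tau\to0$, and $\Lambda\le C$. The remainder is therefore $o_\P(\sqrt{J/N})$.

Since $V_J(u)\ge cJ$ for $|u|\le1/(2J)$ and $\V[y\mid x,\bw]\ge1/L$,
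\[
\V[a_t/g(v)]\ge c\int_{\mathcal X}V_J(t-x)^2\,dx\ge cJ.
\]
The two leading terms are independent, so their difference has variance of exact order $J/N$. By the third moment bounds and the Berry--Esseen theorem, its standardized law is within $C\sqrt{J/N}$ of the standard normal in Kolmogorov distance.

Consequently, for large $n$ and uniformly in $t$ and the law, each of the events $\{\widehat\Upsilon(t)\le\Upsilon_0(t)\}$ and $\{\widehat\Upsilon(t)\ge\Upsilon_0(t)\}$ has probability at least $0.45$. For a large constant $C$, the event $\{|\widehat\Upsilon(t)-\Upsilon_0(t)|>C\sqrt{J/N}\}$ has probability at most $0.05$.

The batches are independent. By Hoeffding's inequality, with probability at least $1-3e^{-0.08R}\ge1-3n^{-2}$, each of the first two events occurs in at least $R/4$ batches and the third occurs in fewer than $R/4$. In that case the interval at $t$ contains $\Upsilon_0(t)$ and has length at most $2C\sqrt{J/N}$. A union bound covers the $n+1$ grid points. Since $\Upsilon_0$ is $L$-Lipschitz and $L/n\le n^{-1/2}$, the widened band covers all of $\mathcal X$. \qed

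\subsection{Proof of Proposition \ref{prop:mean}}

Choose an even, smooth, compactly supported $h$ with $h(0)\ne0$ and $\int_{\mathbb R}u^jh(u)\varphi(u)\,du=0$ for $0\le j\le k$. Such a function is obtained by correcting a bump at zero with finitely many bumps elsewhere. Scale it so that its H\"older norm of order $s$ is at most $1/2$.

Let $w$ be uniform on $[0,1]$ and $\beta_0=0$. Let $\sigma(w)$ take independent random signs on $M$ equal subintervals. Given $w$, let $x$ have density $\varphi(1+\sigma(w)h)$, and let $y=\pm1$ have conditional mean $(\sigma(w)-h(x))/4$. Each such law satisfies the modified assumption, as does the null law in which $x$ is standard normal, $y$ is a fair sign, and $(y,x,w)$ are independent.

The likelihood ratio of one observation relative to the null is $(1+\sigma h(x))(1+y(\sigma-h(x))/4)$, and its average over $\sigma=\pm1$ is one. When the $w_i$ fall in distinct subintervals, the mixture over signs therefore coincides with the null. This happens with probability at least $1-n^2/M$.

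For fixed $n$, let $M\to\infty$. The total variation distance tends to zero. Meanwhile $\Upsilon_0(0)\to-h(0)/4$ in probability under the mixture, and $\Upsilon_0(0)=0$ under the null. The separation does not depend on $n$, so no estimator is uniformly consistent. \qed

\end{document}
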